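# Toric grammars: convergence rates and cutoff for the communication model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catoni and Mainguy proved that their split and merge process partitions the set of texts into finite recurrent classes. We make this theorem quantitative for the weights that turn the process into a Gibbs sampler. For every reference grammar, the class of a text of $W$ words mixes in at most $C^W$ steps, and exponential time can be necessary. When sentence lengths are bounded, every class of texts of $n$ sentences mixes in polynomial time. Started from an i.i.d. sample of any distribution, the chain then mixes in $O(\log n)$ steps, with a cutoff window of bounded width, and the language model converges to an explicit limit. The logarithmic result extends to unbounded recursion under a non degeneracy condition, which all complete binary grammars satisfy. Examples show that these hypotheses cannot simply be dropped.

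## 1. Introduction to the speed of a communication model

When a distribution is defined as the equilibrium of a Markov chain, the usual way to compute it is to run the chain. One then needs to know for how long.

The language model of Catoni and Mainguy [6] is of this kind. A *text* $\mathcal T$ is a multiset of $n$ sentences. A kernel $q$ cuts these sentences into pieces according to a reference grammar and reassembles the pieces at random. The main theorem of [6] (Propositions 5.2 and 7.2) says that every text lies in a finite recurrent class. If $\pi_{\mathcal T}$ is the invariant probability of this class, the language learnt from $\mathcal T$ is
$$\widehat Q_{\mathcal T}=\frac1n\sum_{\mathcal T'}\pi_{\mathcal T}(\mathcal T')\,\mathcal T'.$$

That theorem does not identify $\pi_{\mathcal T}$, and it gives no rate of convergence. We will estimate
$$d(\mathcal T,k)=\|q^k(\mathcal T,\cdot)-\pi_{\mathcal T}\|_{TV}$$
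and the mixing time $k_{\rm mix}(\mathcal T)$, the first $k$ at which $d(\cdot,k)\le1/4$ on the whole class of $\mathcal T$.

In [6] the allowed moves may have arbitrarily small positive probabilities, so a choice must be made before any rate can hold. We weight parses by the reference grammar and reassemble uniformly. Three time scales then appear.

- Without any assumption, the mixing time is at most exponential in the number of words (Theorem 4.2).
- With sentences of bounded length, it is polynomial in $n$ on every class (Theorem 5.2).
- From a statistical sample, under the same length bound or a non degeneracy condition, equilibrium is reached at an explicit time $k_n=O(\log n)$, within a window of $O(1)$ steps (Theorem 7.1).

The last statement is our main result. The grammar may be ambiguous, and the sample may come from a distribution far from equilibrium.

## 2. Toric grammars and parse trees

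The model of [6] was developed further by Mainguy [14] and by Catoni and Mainguy [7], who related recombination to exponential families and to maximum likelihood. We know of no earlier convergence rate for the split and merge process. Related results on other chains are discussed in Section 8.

Let us begin with an example. With the rules $[_1\,\textit{friend}$ and $[_2\,\textit{my friend}$, the sentence *my friend sings* can be cut in two ways:
$$[_0\,\textit{my}\ ]_1\ \textit{sings}\ +\ [_1\,\textit{friend},\qquad\text{or}\qquad [_0\ ]_2\ \textit{sings}\ +\ [_2\,\textit{my friend}.$$
A sentence assembled in the first way may be cut in the second way at the next step. This is how the stock of pieces evolves.

Let $D$ be a finite dictionary. An *expression* is a string $[_i\,b$ with $i\ge0$. Its *body* $b$ is a non empty string of words and closing brackets $]_j$, $j\ge1$, other than a single bracket. The expression is *global* if $i=0$ and *local* otherwise. (In [6] it is identified with its circular permutations.) A *grammar* is a finitely supported positive measure on expressions.

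We fix a reference grammar $\mathcal R$ and call the local expressions of its support *rules*. A *split* replaces a proper factor $b$ of the body of a global expression by $]_i$, where $[_i\,b$ is a rule, and adds this rule to the current grammar. A *merge* substitutes the body of an expression $[_i\,b$ for a bracket $]_i$ in another expression. A global expression is *reduced* when it allows no split.

A kernel of [6] writes each sentence $s$ as $[_0\,s$ and splits as long as possible. It then merges as long as possible, conditionally on ending with a text. Both phases are Markov chains on grammars that give positive probability to every allowed move.

**Definition 2.1.** A *tree* is a finite ordered tree whose root carries a reduced global expression and whose other nodes carry rules. The children of a node correspond, in order and with matching labels, to its closing brackets. For a tree $t$ we write

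- $y(t)$ for the sentence obtained by performing all the merges,
- $c(t)$ for the vector counting the expressions carried by $t$,
- $w(t)$ for the product of the $\mathcal R$-weights of its non root nodes.

A *forest* is a finite sequence $(t_j)$ of trees. Its text is the multiset of the $y(t_j)$, its grammar is $\sum_jc(t_j)$, and its weight is $\prod_jw(t_j)$.

Below, $C$ and $c$ denote positive constants that may change from line to line. They never depend on $n$, $W$ or the time $k$.

**Lemma 2.1.** *A tree $t$ has at most $2|y(t)|-1$ nodes. There are at most $C^W$ forests with $W$ words, and their weights lie in $[C^{-W},C^W]$.*

*Proof.* At most $|y(t)|$ nodes contain a word, and they include all leaves. The other nodes have at least two children, so they are fewer than the leaves. A forest is determined by its words together with one labelled pair of parentheses per node, that is, by at most $5W$ symbols from a finite alphabet. Its weight is a product of at most $2W$ weights of rules. ∎

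Splitting terminates, so every sentence $s$ has at least one tree. We put
$$A(s)=\sum_{y(t)=s}w(t),\qquad \bar c(s)=\frac1{A(s)}\sum_{y(t)=s}w(t)\,c(t).$$

## 3. A roadmap towards convergence rates

A forest has two summaries, its text and its grammar. The chain resamples the forest given each of them in turn, which identifies its invariant measure.

The polynomial bound comes from the geometry of the classes: any two states of a class are joined by an almost straight path.

For the logarithmic bound we follow the frequencies of expressions, which obey a deterministic recursion when $n$ is large. This recursion increases entropy, but it can have fixed points at which some expressions have disappeared. The main difficulty is to keep it away from them. A local limit theorem then describes the last steps before equilibrium.

## 4. Reversible split and merge processes

Fix a maximal sentence length $L\in\{1,2,\dots,\infty\}$. From now on all sentences have length at most $L$, and $\mathcal U$ is the set of their trees.

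**Definition 4.1.** The kernel $q$ performs two operations.

1. *Parsing.* Each sentence $s$ of the text independently receives a tree $t$ with $y(t)=s$, with probability $w(t)/A(s)$. Let $G$ be the resulting grammar.
2. *Production.* A forest of trees of $\mathcal U$ is drawn uniformly among those with grammar $G$. Its text is the new state.

A finite $L$ adds one constraint to the conditioning already present in [6]. It changes nothing on a class of the unrestricted chain whose sentences all have length at most $L$. This is the case in the arithmetic example of [6, Section 10.1].

**Lemma 4.1.** *Let $L=\infty$. The kernel $q$ has the same positive transitions, hence the same classes, as every kernel of [6] with reference $\mathcal R$. For any positive sequence $(\varepsilon_W)$, one of those kernels $q'$ satisfies*
$$\sup_k\|q'^k(\mathcal T,\cdot)-q^k(\mathcal T,\cdot)\|_{TV}\le\varepsilon_W$$
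*for all $W$ and all texts $\mathcal T$ of $W$ words.*

The proof is in Appendix A.1. All our estimates of $d$ for the unrestricted chain therefore hold, up to an arbitrarily small $2\varepsilon_W$, for a process that follows the definitions of [6] to the letter.

**Theorem 4.2.** *For any $\mathcal R$ and $L$, the kernel $q$ is reversible on each class, with non negative spectrum and invariant probability*
$$\pi_{\mathcal T}(\mathcal T')\ \propto\ \prod_s\frac{A(s)^{\mathcal T'(s)}}{\mathcal T'(s)!}.\tag{4.1}$$
*Moreover $k_{\rm mix}(\mathcal T)\le C^W$, where $W$ is the number of words of $\mathcal T$.*

*Proof.* Draw a forest with $n$ trees and $W$ words proportionally to its weight. Given its text, the sentences are parsed as in Definition 4.1. Given its grammar, it is uniform, because the weight depends only on the grammar. Hence
$$qf=\mathbb E\bigl[\,\mathbb E[f\mid\text{grammar}]\bigm|\text{text}\bigr],$$
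a non negative self-adjoint operator on functions of the text. Summing the weights of the forests with a given text yields (4.1).

Write $\mathcal E(f)=\langle f,(I-q)f\rangle_{\pi_{\mathcal T}}$. If $\operatorname{Var}(f)\le\tau\,\mathcal E(f)$ for all $f$, the standard spectral bound [12, Chapter 12] gives
$$k_{\rm mix}\le\bigl\lceil\tau\log(4/\min\pi_{\mathcal T})\bigr\rceil.\tag{4.2}$$
By Lemma 2.1, the class has at most $C^W$ states, and all its positive transition and stationary probabilities are at least $C^{-W}$. So the squared increment of $f$ across a transition is at most $C^W\mathcal E(f)$. Summing along paths gives $\tau\le C^W$. ∎

## 5. Mixing from an arbitrary text

In this section $L<\infty$, so that $\mathcal U$ is finite. We record a forest by its multiplicities $z\in\mathbb N^{\mathcal U}$. Two such vectors are *adjacent* if they have the same text or the same grammar. Let $\sim$ be the equivalence relation generated by adjacency. Its classes are the preimages of the communicating classes of $q$.

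**Lemma 5.1.** *If $z\sim z'$ have $n$ trees, they are joined by a path of at most $Cn$ adjacent vectors that stays within distance $C$ of the segment $[z,z']$.*

*Proof.* Adding the same vector to two adjacent vectors keeps them adjacent. Thus $\sim$ is a congruence on $\mathbb N^{\mathcal U}$. By a theorem of Eilenberg and Schützenberger [10], the graph of a congruence on $\mathbb N^{\mathcal U}$ is a finite union of sets of the form
$$\Bigl\{(a,a')+\sum_{j=1}^Jk_j(b_j,b'_j)\ :\ k_j\in\mathbb N\Bigr\},\qquad a,a',b_j,b_j'\in\mathbb N^{\mathcal U},\quad (b_j,b_j')\ne0.$$
Write $(z,z')$ in this way. Since $\sim$ preserves the number of trees, no $b_j$ vanishes, so $\sum_jk_j\le n$. We have $a\sim a'$, and consequently
$$a+b_j\sim a'+b'_j\sim a+b'_j.$$
Fix once and for all a path for each of these finitely many relations.

Translates of these paths replace one $b_j$ by $b'_j$ while keeping the summand $a$, so the replacements can be made in any order. Make them one at a time so as to visit the vectors
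$$a+\sum_j\bigl((k_j-\lfloor uk_j\rfloor)\,b_j+\lfloor uk_j\rfloor\,b'_j\bigr),\qquad0\le u\le1.$$
Each of these is within bounded distance of $(1-u)z+uz'$. Finish by replacing $a$ by $a'$. ∎

**Theorem 5.2.** *For any $\mathcal R$ and any $L<\infty$, there is $K$ such that every text of $n\ge2$ sentences satisfies*
$$k_{\rm mix}(\mathcal T)\le n^K.$$
*The same bound holds for the unrestricted chain on every class whose sentences have length at most $L$.*

*Proof.* On a class of $\sim$, the stationary law of $z$ is $\mu(z)\propto e^{\psi(z)}$, where
$$\psi(z)=\sum_t\bigl(z_t\log w(t)-\log\Gamma(z_t+1)\bigr).$$
On $[0,n]^{\mathcal U}$ this function is concave, with partial derivatives $O(\log n)$. Along the path of Lemma 5.1 we therefore have $\mu\ge n^{-C}\min(\mu(z),\mu(z'))$.

Let $f$ be a function of the text, and $\bar f$ its conditional mean given the grammar. Then $\mathcal E(f)=\sum_z\mu(z)(f(z)-\bar f(z))^2$. Adjacent vectors $x,x'$ share the value of $f$ or that of $\bar f$, so
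$$\min(\mu(x),\mu(x'))\,(f(x)-f(x'))^2\le2\mathcal E(f).$$
Summing increments along the path gives, for any $z\sim z'$,
$$\mu(z)\mu(z')(f(z)-f(z'))^2\le n^C\mathcal E(f).$$
There are at most $(n+1)^{2|\mathcal U|}$ such pairs, hence $\operatorname{Var}(f)\le n^C\mathcal E(f)$. Since $\min\pi_{\mathcal T}\ge C^{-n}$, (4.2) ends the proof. ∎

## 6. Non stochastic evolution of the mean grammar

We return to $L\le\infty$. The next lemma gathers classical facts [4, 8]. It describes what production from a large grammar looks like on a single tree.

**Lemma 6.1.** *Let $\nu$ be a probability on $\mathcal U$ whose mean count $g=\sum_t\nu(t)c(t)$ is finite and finitely supported. There is a set $U_g\supset\operatorname{supp}\nu$, depending only on $\operatorname{supp}\nu$, with the following properties.*

1. *A forest that has the same grammar as a forest of trees of $U_g$ consists of trees of $U_g$.*
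2. *Some law $\nu_g(t)=w(t)e^{\eta\cdot c(t)}/Z(\eta)$ on $U_g$ has mean count $g$, and $Z$ is finite near $\eta$.*

*Proof.* If $L<\infty$, take the smallest face of the polytope $\operatorname{conv}c(\mathcal U)$ containing $g$. Let $U_g$ be the set of trees whose counts lie in this face. The first property holds because it is a face. The second holds because the means of an exponential family on a finite set fill the relative interior of the convex hull [4, Chapter 3].

If $L=\infty$, let $U_g$ be the set of trees using only expressions of $\operatorname{supp}g$. The first property is clear. Let $m_i$ be the $g$-mass of the expressions opening with $[_i$. Consider the branching process that starts from label $0$ and expands label $i$ into $e$ with probability $g(e)/m_i$. Let $M$ be its mean matrix.

Opening and closing brackets balance in every tree, so $m=\delta_0+mM$, and thus $\sum_k\delta_0M^k\le m$. Every label in use is accessible from $0$, so $\sum_kM^k$ converges and $m=\delta_0(I-M)^{-1}$. The process therefore has mean count $g$. It is subcritical with bounded offspring, so its size has an exponential moment. Its law has the required form because $\log w(t)$ is linear in $c(t)$. ∎

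For such a set $U=U_g$, let $\Omega_U$ be the set of mean counts obtained as $\eta$ ranges over the interior of $\{Z<\infty\}$. It is open in the affine hull of $c(U)$. Each $x\in\Omega_U$ is the mean of a unique member $\nu_x$ of the family, whose parameter can be chosen to depend smoothly on $x$ [4].

**Definition 6.1.** The *mean grammars* of a probability $P$ on sentences are
$$g_0=\sum_sP(s)\bar c(s),\qquad g_{k+1}=\Phi(g_k),\qquad\text{where }\Phi(g)=\sum_t\nu_g(t)\,\bar c(y(t)).$$

We will work under one of two hypotheses.

**(A)** $L<\infty$, with $\mathcal R$ and $P$ arbitrary.

**(B)** $L=\infty$, $\sum_sP(s)|s|^2<\infty$, each $g_k$ has finite support, and
$$\inf\{g_k(e):k\ge0,\ g_k(e)>0\}>0.$$

Hypothesis (B) allows unbounded recursion and exponential ambiguity. Take for instance a *complete binary grammar*. Its rules are all the $[_i\ ]_j\,]_l$ and all the $[_i\,x$, $x\in D$, over a finite set of labels, with arbitrary positive weights. Given the shape of a parse and its other labels, the at most three labels at a node take any given values with probability at least $c$. So $g_k(e)$ lies between $c$ and $1$ times the mean number of nodes equal to $e$ up to positive labels. Parsing and production conserve that number. Hence (B) holds for every $P$ whose sentence length has a finite second moment.

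Let $\nu'_g$ be the law obtained by drawing $t$ from $\nu_g$ and parsing $y(t)$ afresh. It has mean count $\Phi(g)$, and its support contains $U_g$. The sets $U_k=U_{g_k}$ thus increase.

**Lemma 6.2.** *Under (A) or (B), $U_k$ is eventually equal to a fixed set $U$, and $g_k$ eventually stays in a compact subset of $\Omega=\Omega_U$.*

This is the central lemma, and its proof is given in Appendix A.2.

The set $U$ contains all the trees of the sentences in $y(U)$. Let $\Lambda_0$ be the group generated by the differences $c(t)-c(t')$, for $t,t'\in U$. Let $\Lambda$ be the subgroup generated by those with $y(t)=y(t')$. We write $V_0$ and $V$ for their linear spans.

**Proposition 6.3.** *Under (A) or (B), $g_k$ converges to the unique point $g_*\in\Omega\cap(g_0+V)$ whose parameter $\eta_*$ is orthogonal to $V$. The derivative $B=D\Phi(g_*)$ maps $V$ to itself, with eigenvalues in $[0,1)$ there. The limit*
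$$\lambda=\lim_k|g_k-g_*|^{1/k}$$
*exists, and is either $0$ or one of these eigenvalues.*

*Proof.* Since $\Phi(g)-g\in V$, the sequence stays in $g_0+V$. Put $\mathcal H(\nu)=\sum_t\nu(t)\log(w(t)/\nu(t))$ and $H(g)=\mathcal H(\nu_g)$. Any law $\nu$ on $U$ with mean count $g\in\Omega$ satisfies
$$\mathcal H(\nu)=H(g)-\mathrm{KL}(\nu\,|\,\nu_g).$$
The function $\log(w/\nu'_g)$ depends only on $y(t)$ and is $O(|y(t)|)$, so it has the same mean under $\nu_g$ and $\nu_g'$. When $g$ and $\Phi(g)$ lie in $\Omega$, it follows that
$$H(\Phi(g))\ge\mathcal H(\nu'_g)=H(g)+\mathrm{KL}(\nu_g\,|\,\nu'_g).$$

By Lemma 6.2 and continuity, every limit point $g$ of the sequence satisfies $H(\Phi(g))=H(g)$. Hence $\nu_g=\nu'_g$, which means that $\eta\perp V$. Two such points $g,\tilde g$ of $g_0+V$ coincide, because
$$\mathrm{KL}(\nu_g\,|\,\nu_{\tilde g})+\mathrm{KL}(\nu_{\tilde g}\,|\,\nu_g)=(\eta-\tilde\eta)\cdot(g-\tilde g)=0.$$

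Under $\nu_*=\nu_{g_*}$, let $\Sigma$ be the covariance of $c(t)$ and $\Sigma_1$ that of $\bar c(y(t))=\mathbb E[c(t)\mid y(t)]$. Differentiating in the exponential family gives $B=\Sigma_1\Sigma^{-1}$ on $V_0$. This operator is self-adjoint for the norm
$$\|u\|^2=u\cdot\Sigma^{-1}u,$$
and lies between $0$ and $I$. The range of $I-B$ is that of $\Sigma-\Sigma_1=\mathbb E\operatorname{Cov}(c\mid y)$, namely $V$. This locates the eigenvalues.

Finally, $g_{k+1}-g_*=(B+o(1))(g_k-g_*)$ in $V$. By Perron's theorem in the form of [16], a solution of such a recursion either vanishes eventually, or has a norm whose $k$-th root tends to the modulus of an eigenvalue. ∎

## 7. Language models

For $\eta\perp V$ with $Z(\eta)<\infty$, consider the sentence distribution
$$Q_\eta(s)=A(s)\,e^{\eta\cdot\bar c(s)}/Z(\eta),\qquad s\in y(U),$$
and put $Q_*=Q_{\eta_*}$. Since $g_*-g_0\in V$,
$$\sum_sP(s)\log\frac{Q_*(s)}{Q_\eta(s)}=\mathrm{KL}(Q_*\,|\,Q_\eta).$$
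So $Q_*$ maximizes the expected log-likelihood under $P$ in this family. It equals $P$ when $P$ belongs to the family.

**Definition 7.1.** A text made of sentences $s_1,\dots,s_n\in\operatorname{supp}P$ is *$a$-typical* if
$$\Bigl|\sum_j\bar c(s_j)-ng_0\Bigr|^2\le an\qquad\text{and}\qquad\sum_j|s_j|^2\le an.$$

By Markov's inequality, an i.i.d. sample from $P$ is $a$-typical with probability at least $1-C/a$.

**Theorem 7.1.** *Assume (A) or (B), and let*
$$k_n=\min\{k:|g_k-g_*|\le n^{-1/2}\}.$$
*Then*
$$\lim_n\frac{k_n}{\log n}=\frac1{2\log(1/\lambda)},$$
*the limit being $0$ if $\lambda=0$. For any $a,\varepsilon>0$ there is an integer $j$ such that, for all large $n$ and all $a$-typical texts $\mathcal T$ of $n$ sentences:*

1. *$d(\mathcal T,k_n+j)\le\varepsilon$;*
2. *$d(\mathcal T,k_n-j)\ge1-\varepsilon$, unless the sequence $k_n$ is bounded;*
3. *$\|\widehat Q_{\mathcal T}-Q_*\|_{TV}\le\varepsilon$.*

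The limit of $k_n/\log n$ follows from Proposition 6.3. The rest is proved in Appendix A.3.

## 8. Comparison with other results

### 8.1. Comparison with Markov substitute models

The invariance of product measures under exchanges of expressions, the role of exponential families, and the Monte-Carlo approximation of the maximum likelihood estimator are ideas of [14, 7]. Formula (4.1) and the form of $Q_*$ are their counterparts here. Our contribution lies in the convergence times and in the proof of convergence to $g_*$ from an arbitrary $P$.

### 8.2. Comparison with Gibbs samplers and population processes

Positivity of two-block Gibbs samplers is classical [13], and so is their approximation by a Gaussian autoregression [17]. Ascolani and Zanella [1] use Gaussian limits to prove bounded mixing times for hierarchical models from warm starts. Our initial grammar is in general at distance of order $n$ from equilibrium, so a global argument is needed.

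Barbour, Brightwell and Luczak [2] prove cutoff for density dependent jump processes with an attracting equilibrium. We follow the same plan of a deterministic phase and then a bounded diffusive phase, although here one step resamples the whole population. Cutoff for the nonlinear recombination of strings with fixed sites is proved in [5].

### 8.3. Comparison with reaction networks

A linear bound on path lengths is known for mutually reachable configurations of Petri nets [11]. Theorem 5.2 also needs the path to stay near a segment.

Lemma 6.2 is a discrete time analogue of persistence for mass-action systems, approached through invariant regions by Craciun [9] and established in [15]. We borrow from [15] the idea of a finite minimum of affine functions whose active slopes approximate the exponents of the coordinates. Appendix A.2 proves the version we need and applies it to the finite jumps of $\Phi$.

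## 9. Four small examples

All four examples concern the unrestricted chain. Typewriter letters are words, and rules have weight $1$ unless stated otherwise.

**Logarithmic time is attained.** Take the rules $[_1\,\mathtt a$, $[_1\,\mathtt b$, $[_2\,\mathtt{ua}$, and let $P$ be uniform on $\{\mathtt{uax},\mathtt{ubx},\mathtt{vax},\mathtt{vbx}\}$. Lengths stay equal to $3$, so (A) applies. The frequency $x_k=g_k([_2\,\mathtt{ua})$ determines $g_k$, and
$$x_0=\frac18,\qquad x_{k+1}=\frac12\Bigl(x_k+\frac{(1/2-x_k)^2}{1-x_k}\Bigr)=\frac1{8(1-x_k)}.$$
It increases strictly to $(2-\sqrt2)/4$, where the derivative is $\lambda=3-2\sqrt2$. Cutoff occurs at
$$k_n\sim\frac{\log n}{2\log(3+2\sqrt2)}.$$

**No single exponent works in Theorem 5.2.** For $m\ge2$, take the rules $[_1\,\mathtt a$, $[_1\,\mathtt b$, $[_2\,\mathtt b^m$, $[_2\,\mathtt d$. Let $\mathcal T$ consist of $\mathtt{va}^m$, $\mathtt{xd}$, $m$ copies of $\mathtt{ub}$ and $n-m-2$ copies of $\mathtt{ua}$. Lengths never exceed $m+1$.

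The grammar stays the same until $\mathtt{vb}^m$ is produced, which has probability $\binom{n+m-2}m^{-1}$ at each step. Only then can $\mathtt b^m$ and $\mathtt d$ be exchanged. This exchange shows that the class is symmetric in $\mathtt v$ and $\mathtt x$, so $\mathtt{vd}$ is present with stationary probability $1/2$. Therefore
$$k_{\rm mix}\ge\frac14\binom{n+m-2}m.$$

**Exponential time is attained, even from short sentences.** Take the rules $[_1\,\mathtt c$, $[_1\,\mathtt e$, $[_2\,\mathtt e$, $[_1\,\mathtt a\,]_1$, together with $[_2\,\mathtt a\,]_2$ of weight $16$. Let $\mathcal T$ consist of $\mathtt{xe}$ and $N$ copies of $\mathtt{xac}$, so that $W=3N+2$.

The class allows every distribution of the $N$ letters $\mathtt a$ among the sentences. We have $A(\mathtt{xa}^j\mathtt c)=1$ and $A(\mathtt{xa}^j\mathtt e)=1+16^j$. Let $J$ count the letters $\mathtt a$ in the sentence ending with $\mathtt e$. By (4.1),
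$$\pi_{\mathcal T}(J\le N/2)\le\binom{2N}N\frac{1+4^N}{16^N}\longrightarrow0.$$
A step using label $2$ leaves $J$ unchanged. After any other step, $J\ge j$ has probability $\binom{2N-j}N\big/\binom{2N}N\le2^{-j}$. Hence
$$d(\mathcal T,k)\ge1-o(1)-k\,2^{-N/2}.$$

**Theorem 7.1 needs a hypothesis when $L=\infty$.** Fix $\alpha\ge1$ and put $\beta=4^{-\alpha}$. Take the rules $[_1\,\mathtt c$, $[_2\,\mathtt c$, $[_2\,\mathtt e$, together with $[_1\,\mathtt a\,]_1$ of weight $\beta$ and $[_1\,\mathtt e$ of weight $\beta/100$. Let $P(\mathtt{xac})=1/32$ and $P(\mathtt{xe})=31/32$. Let $\mathcal T=nP$, with $n$ a multiple of $32$. Call a sentence *long* if it has at least $\ell=\lceil\log_4n\rceil$ letters $\mathtt a$.

With probability tending to one, the first parsing uses label $1$ in $M\ge cn$ sentences, which hold between $M/2$ and $M$ letters $\mathtt a$. Production redistributes these letters as independent geometric variables, of ratio in $[1/3,1/2]$, conditioned on their sum being equal to its mean. The conditioning event has probability at least $c/\sqrt n$ by the local limit theorem (A.2). So the probability that no long sentence appears is at most
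$$o(1)+C\sqrt n\,(1-3^{-\ell})^{cn}\longrightarrow0.$$
A long sentence keeps its length whenever it is parsed with label $2$. This fails with probability at most $\beta^\ell\le n^{-\alpha}$ per step.

Under $\pi_{\mathcal T}$, the numbers of letters $\mathtt a$ are independent variables conditioned on having sum $n/32$. Their laws are proportional to $A_j\theta^j$, where $A_j\in[1,2]$ is the weight $A$ of the corresponding sentence. Choose $\theta$ so that the unconditioned sum has mean $n/32$. Each variable is positive with probability at least $\theta/2$, so $\theta\le1/16$. By (A.2), applied to blocks of $32$ sentences, a long sentence is present with stationary probability at most $Cn^{3/2}16^{-\ell}\to0$.

Thus $d(\mathcal T,k)\to1$ whenever $k=o(n^\alpha)$, and $\alpha$ is arbitrary.

## 10. Conclusion

For Gibbs weights, the recurrence theorem of [6] now comes with

- an explicit invariant measure and a mixing bound of the right exponential order, for every reference grammar;
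- a polynomial bound on all classes with bounded sentence length;
- a logarithmic bound from statistical samples, with a bounded cutoff window and an identified limit language.

Some limitations remain. We count steps of the chain, not the cost of simulating one step. The exponent $K$ is not explicit. We also do not know whether the lower bound in (B) holds automatically when only finitely many expressions can ever occur.

## Appendix A. Proofs

### A.1. Realization by elementary splits and merges

*Proof of Lemma 4.1.* A maximal sequence of splits builds one tree per sentence, from the leaves up, and every tree can be built in this way. A successful sequence of merges assembles a forest, and every forest with the given grammar can be assembled. The positive transitions therefore agree.

We next realize $q$ by two Markov chains on grammars in which some allowed moves may have probability zero.

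Call a split *rightmost* if no closing bracket stands to the right of the removed factor. The trees of $s$ correspond bijectively to the sequences of rightmost splits leading from $[_0\,s$ to a reduced expression, since these are the reversed rightmost derivations. Let $N(e)$ be the total weight of such sequences starting from a global expression $e$. Select a non reduced global expression $e$ by a fixed convention. Perform the rightmost split $e\to e'$ that uses the rule $r$ with probability $\mathcal R(r)N(e')/N(e)$. These probabilities telescope to $w(t)/A(s)$, independently for each sentence.

For production, regard all occurrences of expressions as distinct. A *completion* of a grammar is a label preserving bijection from its closing brackets to its local expressions that creates no cycle. Each forest with grammar $G$ arises from exactly $\prod_eG(e)!$ pairs made of a completion and an ordering of the roots. So a uniform completion gives the required law on texts. To draw one, select a bracket in a global expression by a fixed convention. Merge it with a local expression chosen proportionally to the number of completions extending this choice, and repeat.

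At states where these prescriptions are undefined, use the uniform law on allowed moves. Now mix every transition with that uniform law, giving it weight $\theta_W>0$. The number of words $W$ is conserved, so this defines a kernel $q'$ of [6].

Each phase has at most $2W$ moves. Hence $\delta=\max\|q'(\mathcal T,\cdot)-q(\mathcal T,\cdot)\|_{TV}$, taken over the finitely many texts of $W$ words, tends to $0$ with $\theta_W$. Since $q(\mathcal T,\mathcal T)>0$, some power $q^m$, with $m$ depending on $W$, contracts total variation by $1/2$ on each of their classes. A telescoping sum bounds the distance between $q'^k$ and $q^k$ by $2m\delta$ for all $k$. It remains to take $\theta_W$ small enough. ∎

### A.2. Persistence of the mean grammars

Write $\Delta_m(a)=\{r\in\mathbb R^m:a\le r_1\le\dots\le r_m\le1\}$.

**Lemma A.1.** *Let $a\in[0,1]$, and let $\epsilon:\Delta_m(a)\to(0,\infty)$ be any function. There are a finite set $\mathcal S\subset\Delta_m(a)$ containing $(a,\dots,a)$, a number $\gamma>0$, and offsets $0\le\kappa_h(r)=O(h^{a+\gamma})$ with the following property. For all small $h>0$ and all $p\in\Delta_m(0)$, every $r\in\mathcal S$ that minimizes*
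$$\sum_i(r_i-a)h^{p_i}+\kappa_h(r)$$
*satisfies $|(p_i\vee a)-r_i|<\epsilon(r)$ for all $i$.*

*Proof.* We use induction on $m$. The cases $m=0$ and $a=1$ are trivial, with zero offsets.

For each $u\in[a,1]$, apply the induction hypothesis on $\Delta_{m-1}(u)$ to the function $\epsilon(u,\cdot)/2$. This gives $\mathcal S_u$, $\gamma_u$ and $\kappa^u_h$. Choose $\delta(u)>0$ smaller than $\gamma_u$, than $\min_{r'\in\mathcal S_u}\epsilon(u,r')/4$, and, when $u>a$, than $u-a$.

Cousin's lemma provides a partition $a=\tau_0<\dots<\tau_J=1$ with tags $u_j$ such that
$$u_j\in[\tau_{j-1},\tau_j]\subset\bigl(u_j-\delta(u_j),\,u_j+\delta(u_j)\bigr).$$
Necessarily $u_1=a$. After joining intervals that have the same tag, the tags increase strictly. Put
$$\mathcal S=\{(u_j,r'):1\le j\le J,\ r'\in\mathcal S_{u_j}\},\qquad\kappa_h(u_j,r')=\sum_{l=j}^{J-1}h^{\tau_l}+\kappa_h^{u_j}(r').$$
These offsets have the required order.

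Let $X=\sum_ih^{p_i}$, so that $h^{p_1}\le X\le mh^{p_1}$. At $r=(u_j,r')$, the quantity to be minimized equals
$$(u_j-a)X+\sum_{l=j}^{J-1}h^{\tau_l}+\Bigl\{\sum_{i\ge2}(r_i-u_j)h^{p_i}+\kappa^{u_j}_h(r')\Bigr\}.$$
Let $f_j$ be the minimum of the braces over $r'$. Trying $r'=(u_j,\dots,u_j)$ shows that, uniformly in $p$,
$$0\le f_j=O(h^{u_j+\gamma_{u_j}})=o(h^{\tau_j}).$$

Suppose that $r=(u_j,r')$ is a minimizer. Comparing with the indices $j+1$ and $j-1$, when they exist, gives
$$(u_{j+1}-u_j)X\ge h^{\tau_j}-f_{j+1},\qquad(u_j-u_{j-1})X\le h^{\tau_{j-1}}+f_{j-1}.$$
Taking logarithms, we get $\tau_{j-1}-o(1)\le p_1\vee a\le\tau_j+o(1)$ uniformly in $p$. For $j=1$ or $j=J$, the missing inequality is trivial. So for small $h$,
$$|(p_1\vee a)-u_j|<2\delta(u_j)<\epsilon(r)/2.$$
For $i\ge2$, the induction hypothesis gives $|(p_i\vee u_j)-r_i|<\epsilon(r)/2$. Moreover
$$0\le(p_i\vee u_j)-(p_i\vee a)\le\bigl(u_j-(p_1\vee a)\bigr)_+<\epsilon(r)/2.$$
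The triangle inequality ends the proof. ∎

*Proof of Lemma 6.2 under (A).* The sets $U_k$ increase within a finite set, so they equal some $U$ from a time $k_0$ on. Let $m=|U|$. In $\mathbb R^U$, let $N_1$ be the space of functions of $y(t)$, and $N_2$ the space of affine functions of $c(t)$.

For a positive probability vector $x$ on $U$, let $\Pi_1x$ be the law obtained by parsing afresh. Let $\Pi_2x=\nu_g$, where $g$ is the mean count of $x$. These maps are continuous, take positive values, and satisfy
$$\log(\Pi_ix/w)\in N_i,\qquad\Pi_ix-x\perp N_i.\tag{A.1}$$
For $k\ge k_0$ we have $\nu_{g_{k+1}}=\Pi_2\Pi_1\nu_{g_k}$. It is enough to find a compact set of positive probability vectors that contains $x_0=\nu_{g_{k_0}}$ and is stable under both maps.

Consider the finitely many images of $N_1$ and $N_2$ under permutations of coordinates. Let $\epsilon(r)$ be the minimum of $1/2$ and of half the sup-norm distances from $r$ to those images that do not contain $r$. This function is positive and permutation invariant. Apply Lemma A.1 with $a=0$, extend $\mathcal S$ and $\kappa_h$ by permutations, and put
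$$F(x)=\min_{r\in\mathcal S}\bigl(r\cdot x+\kappa_h(r)\bigr).$$

Let $x=(h^{p_i})_i$ with $p\in[0,1]^m$, and let $r$ be a minimizer. If $p_i<p_l$ then $r_i\le r_l$, since otherwise exchanging $r_i$ and $r_l$ would lower the value. Hence one permutation sorts both $p$ and $r$, and Lemma A.1 gives $|p-r|_\infty<\epsilon(r)$.

The function $F$ is concave and at most $\kappa_h(0)$. The set of probability vectors
$$\mathcal K=\{x:\min x\ge h,\ F(x)=\kappa_h(0)\}$$
is therefore convex and compact. At its points $r=0$ is a minimizer, so in fact $\min x>h^{1/2}$ on $\mathcal K$. For small $h$, it contains $x_0$ because $\kappa_h(0)\to0$, and we also have $\min\Pi_ix_0\ge h$.

Let $x\in\mathcal K$ and $x'=\Pi_ix$, and suppose first that $\min x'\ge h$. Write $x'=h^p$, and let $r$ be a minimizer at $x'$. By (A.1), $p$ is within $C/|\log h|$ of $N_i$. If $r\notin N_i$, we would get
$$\operatorname{dist}(r,N_i)\le\tfrac12\operatorname{dist}(r,N_i)+C/|\log h|.$$
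This is impossible for small $h$, because $\mathcal S$ is finite and does not depend on $h$. So $r\in N_i$, and (A.1) gives
$$F(x')=r\cdot x+\kappa_h(r)\ge F(x).$$
Thus $x'\in\mathcal K$, and $\min x'>h^{1/2}$.

We have shown that the continuous function $x\mapsto\min\Pi_ix$ takes no value in $[h,h^{1/2}]$ on the connected set $\mathcal K$. It is at least $h$ at $x_0$, hence on all of $\mathcal K$. Therefore $\Pi_i\mathcal K\subset\mathcal K$. ∎

*Proof of Lemma 6.2 under (B).* The mean sentence length is conserved, so Lemma 2.1 bounds the total mass of $g_k$. By (B), the increasing supports of the $g_k$ have bounded size. They stabilize, and so does $U_k$. Every limit point of $(g_k)$ has this same support and satisfies the balance equations. The proof of Lemma 6.1 then places it in $\Omega$. ∎

### A.3. Cutoff

We use the lattice local limit theorem [3, Section 22]. Let $S_n$ be a sum of $n$ i.i.d. integer vectors with a finite third moment. Suppose that the differences of their possible values generate a group of rank $r$. Then, uniformly over the coset of this group that contains $S_n$,
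$$n^{r/2}\,\mathbb P(S_n=G)=\varphi\Bigl(\frac{G-\mathbb ES_n}{\sqrt n}\Bigr)+o(1).\tag{A.2}$$
Here $\varphi$ is the centred Gaussian density with the covariance of one summand, for the Lebesgue measure that gives the group covolume one.

For the laws $\nu_x$, the estimate is uniform when $x$ ranges over a compact subset of $\Omega_{U_k}$. Indeed the third moments are bounded, and the characteristic functions have modulus at most $e^{-c|\xi|^2}$ on a fundamental domain. These are the bounds used in the Fourier proof.

*Proof of Theorem 7.1.* Let $\mathcal T_k$ be the text at time $k$, let $G_k$ be the grammar parsed from it, and put $X_k=G_k/n$. By Lemma 6.1 and induction, the trees parsed at time $k$ belong to $U_k$. All estimates below are uniform over $a$-typical initial texts.

**Step 1: one transition.** We claim that, for $x$ in a compact subset of $\Omega_{U_k}$,
$$\mathbb E\bigl[\,|X_{k+1}-\Phi(x)|^2\bigm|X_k=x\bigr]\le C/n.\tag{A.3}$$
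Draw $t_1,\dots,t_n$ independently from $\nu_x$, and let $t'_i$ be a fresh parse of $y(t_i)$. Put $S_n=\sum_ic(t_i)$. Given $S_n=nx$, the forest $(t_i)$ is uniform, so $\sum_ic(t'_i)$ has the conditional law of $G_{k+1}$.

Under this conditioning, the law of any $m\le\lceil n/2\rceil$ of the pairs $(t_i,t_i')$ has density at most
$$\frac{\sup_G\mathbb P(S_{n-m}=G)}{\mathbb P(S_n=nx)}\le C$$
with respect to the product law, by (A.2). Cutting $\sum_i(c(t'_i)-\Phi(x))$ into two halves proves (A.3).

**Step 2: following the mean grammars.** Put $\delta_k=X_k-g_k$. Typicality gives $\mathbb E|\delta_0|^2\le C/n$. The point $X_k$ lies in the affine hull of $c(U_k)$, in which $\Omega_{U_k}$ is a neighbourhood of $g_k$. The map $\Phi$ is smooth on $\Omega_{U_k}$. Induction with (A.3) therefore shows that $\sqrt n\,\delta_k$ is tight for each fixed $k$.

By Proposition 6.3, there are $\rho\in(0,1)$ and a closed ball $\mathcal B\subset\Omega$ centred at $g_*$ such that $\|D\Phi(x)u\|\le\rho\|u\|$ for $x\in\mathcal B$ and $u\in V$. Choose $k_1$ beyond which $U_k=U$ and $g_k$ lies in the ball of half the radius. Put
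$$\xi_k=(X_{k+1}-\Phi(X_k))\,\mathbf 1\{X_k\in\mathcal B\},$$
so that $\mathbb E\|\xi_k\|^2\le C/n$ for $k\ge k_1$. Since $\delta_k-\delta_0\in V$, we have
$$\|\delta_{k+1}\|\le\rho\|\delta_k\|+C\|\delta_0\|+\|\xi_k\|$$
whenever $k\ge k_1$ and $X_k\in\mathcal B$.

With probability tending to one, $\|\delta_0\|$, $\|\delta_{k_1}\|$ and all the $\|\xi_k\|$ with $k_1\le k\le\log^2n$ are at most $n^{-1/4}$. By induction, $X_k$ then stays in $\mathcal B$ during this period, and
$$\|\delta_k\|\le\|\delta_{k_1}\|+C\|\delta_0\|+\sum_{l=k_1}^{k-1}\rho^{k-1-l}\|\xi_l\|.$$
The last sum has mean at most $C/\sqrt n$. Consequently
$$\lim_{b\to\infty}\ \limsup_n\ \max_{k\le\log^2n}\mathbb P\bigl(\sqrt n\,|\delta_k|>b\bigr)=0.\tag{A.4}$$

**Step 3: the kernel near equilibrium.** Let $\tilde q$ be the kernel of $(G_k)$. Put $z(G)=(G-ng_*)/\sqrt n$, $r=\dim V_0$ and $v=\dim V$.

From now on use the construction of Step 1 with $\nu_*$. Conditioning on $S_n=G$ still gives a uniform forest. The differences of the values of $(c(t),\,c(t')-c(t))$ generate $\Lambda_0\times\Lambda$, because $t'=t$ is always possible. Apply (A.2) to this vector and to $c(t)$, and take the ratio. We obtain
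$$\tilde q(G,G')=n^{-v/2}\bigl(p(z(G),z(G'))+o(1)\bigr),\qquad G'\in G+\Lambda,\tag{A.5}$$
uniformly for bounded $z(G)$ and $z(G')$.

Here $p(z,\cdot)$ is a non degenerate Gaussian density on $z+V$, whose covariance does not depend on $z$. Its mean is $Bz$, since $\operatorname{Cov}(c(t'),c(t))=\Sigma_1$. When $v=0$, it is a point mass.

**Step 4: concentration of the invariant measure.** Let $\mu$ be the stationary law of the grammar on the class of $\mathcal T$. This class uses only trees of $U$. Its grammars lie in a single coset of $\Lambda$, on which $\eta_*\cdot G$ is constant. Hence $\mu(G)\propto\mathbb P(S_n=G)$ on the class.

By (A.4) at time $k_n$, the class contains a grammar $G^\circ$ with $|z(G^\circ)|\le C$. By (A.5), for large $n$ it contains every $G\in G^\circ+\Lambda$ with $|z(G)-z(G^\circ)|\le1$. By (A.2), the normalizing constant of $\mu$ is therefore at least $c\,n^{(v-r)/2}$.

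For an upper bound, change the parameter to $\eta_*+\zeta/\sqrt n$, where $|\zeta|\le1$ and $\zeta\cdot z(G)=|z(G)|$. On $\{S_n=G\}$, the ratio of the old likelihood to the new one is
$$\exp\Bigl(-|z(G)|+n\bigl[\log Z(\eta_*+\zeta/\sqrt n)-\log Z(\eta_*)-\zeta\cdot g_*/\sqrt n\bigr]\Bigr)\le Ce^{-|z(G)|}.$$
So $\mathbb P(S_n=G)\le Cn^{-r/2}e^{-|z(G)|}$. The coset has at most $C(1+b)^vn^{v/2}$ points with $|z|\le b$. Summing over shells gives
$$\mu(|z|>b)\le Ce^{-b/2}.\tag{A.6}$$

**Step 5: the upper bound.** Fix $j$ and $b$. Restrict the $j$ successive states to a large bounded range of $z$, apply (A.5), and pass to the limit in the Riemann sums. The Gaussian chain leaves this range with arbitrarily small probability. Hence, uniformly over grammars of the class with $|z(G)|\le b$,
$$\sum_{G'\in G+\Lambda}\bigl|\tilde q^{\,j}(G,G')-n^{-v/2}p^j(z(G),z(G'))\bigr|\longrightarrow0.$$

If $z-\tilde z\in V$, the Gaussian laws $p^j(z,\cdot)$ and $p^j(\tilde z,\cdot)$ live on the same affine space. They have the same covariance, at least that of $p$, and their means differ by $B^j(z-\tilde z)$. Their total variation distance is thus at most $C\rho^j|z-\tilde z|$.

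Compare the chain started at $G_{k_n}$ with one started from $\mu$. Since $\mathcal T_{k+1}$ is produced from $G_k$, we get
$$d(\mathcal T,k_n+j+1)\le\mathbb P(|z(G_{k_n})|>b)+\mu(|z|>b)+Cb\rho^j+o(1).$$
By (A.4) and (A.6), choosing $b$ large and then $j$ large proves the first assertion.

**Step 6: the lower bound.** If the non decreasing sequence $k_n$ is unbounded, it tends to infinity. For fixed $j\ge1$ and large $n$, contraction on $\mathcal B$ gives
$$\|g_{k_n-j}-g_*\|\ge\rho^{1-j}\|g_{k_n-1}-g_*\|\ge c\,\rho^{-j}n^{-1/2}.$$
Consider the event $\{\|z\|\le c\rho^{-j}/2\}$. By (A.6), its probability under $\mu$ is close to one when $j$ is large. By (A.4), its probability for $G_{k_n-j}$ is close to zero. Parsing cannot increase total variation distance, so the second assertion follows. Since $d(\mathcal T,\cdot)$ is non increasing, the same $j$ can serve in both assertions.

**Step 7: the language model.** The distribution $\widehat Q_{\mathcal T}$ is the law of the first sentence of a uniform forest whose grammar has law $\mu$. Given the grammar $G$, the first tree equals $t$ with probability
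$$\nu_*(t)\,\frac{\mathbb P(S_{n-1}=G-c(t))}{\mathbb P(S_n=G)}.$$
By (A.2), this tends to $\nu_*(t)$ uniformly for bounded $z(G)$. By (A.6) and Scheffé's lemma, the law of the first tree tends to $\nu_*$ in total variation. The image of $\nu_*$ under $y$ is $Q_*$. ∎

## References

1. Ascolani, F. and Zanella, G. (2023). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. arXiv:2304.06993.
2. Barbour, A., Brightwell, G. and Luczak, M. (2025). Convergence to equilibrium for density dependent Markov jump processes. arXiv:2505.12926.
3. Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions.* Wiley.
4. Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families.* Institute of Mathematical Statistics.
5. Caputo, P., Labbé, C. and Lacoin, H. (2024). Cutoff phenomenon in nonlinear recombinations. arXiv:2402.11396.
6. Catoni, O. and Mainguy, T. (2013). Toric grammars: a new statistical approach to natural language modeling. arXiv:1302.2569.
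7. Catoni, O. and Mainguy, T. (2016). Markov substitute processes: a new model for linguistics and beyond. arXiv:1603.07850.
8. Chi, Z. (1999). Statistical properties of probabilistic context-free grammars. *Computational Linguistics* **25** 131–160.
9. Craciun, G. (2015). Toric differential inclusions and a proof of the global attractor conjecture. arXiv:1501.02860.
10. Eilenberg, S. and Schützenberger, M. P. (1969). Rational sets in commutative monoids. *Journal of Algebra* **13** 173–191.
11. Leroux, J. (2019). Distance between mutually reachable Petri net configurations. *Proceedings of FSTTCS 2019.*
12. Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, second edition. American Mathematical Society.
13. Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81** 27–40.
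14. Mainguy, T. (2014). *Markov Substitute Processes: a Statistical Model for Linguistics.* PhD thesis, Université Pierre et Marie Curie.
15. OpenAI (2026). *Boundedness and persistence of weakly reversible mass-action systems* and *Uniform permanence in weakly reversible mass-action systems.* Preprints, github.com/openai/math.
16. Pituk, M. (2002). More on Poincaré's and Perron's theorems for difference equations. *Journal of Difference Equations and Applications* **8** 201–216.
17. Sahu, S. K. and Roberts, G. O. (1999). On convergence of the EM algorithm and the Gibbs sampler. *Statistics and Computing* **9** 55–64.
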